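# Delayed Deposits: A Simple Non-Clairvoyant Dynamic Mechanism for Contextual Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Linking repeated auctions through a bank account raises revenue, but it gives the buyer a reason to distort the bids from which the seller learns. Deng, Lahaie, and Mirrokni (2019) showed that, in contextual auctions, a non-clairvoyant policy can nevertheless achieve regret $\tilde O(T^{5/6})$ against one third of the optimal clairvoyant revenue. We give a short, self-contained proof of this guarantee using a simpler policy. The policy waits before crediting the bids on small items to the account, which makes almost all bids almost truthful however poor the seller's estimates are. The analysis needs only Myerson's lemma and second moments, and it improves the regret to $O(T^{3/4})$.

## 1 Introduction

A seller of online ads meets the same buyer many times, and he can use her past bids in two ways. He can adjust later offers to them, which may increase revenue by an unbounded factor [Papadimitriou et al., 2016]. He can also learn from them how her value depends on an item's features. These uses interfere with each other: dynamic mechanisms need accurate value distributions to be truthful, and accurate estimates need truthful bids.

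Deng, Lahaie, and Mirrokni [2019], henceforth DLM, reconciled the two. Their main result (Theorem 4.1) is a non-clairvoyant, ex-post individually rational policy with regret $\tilde O(T^{5/6})$ against a $\frac13$-approximation of the optimal clairvoyant mechanism. To obtain reliable bids, their policy fills a second account during a warm-up period in each phase. A martingale argument shows that this account stays full if the current estimate is good. Another bounds the number of lies, and a robust maximum-likelihood theorem of Golrezaei et al. [2019] then shows that the next estimate is good. Several backward inductions relate the revenue to the approximation theorem of Mirrokni et al. [2020].

In this work we reach the same conclusion with one account, no phases, and neither imported theorem. Three observations make this possible.

1. **Deposits can wait.** If a bid affects nothing for a long time, an impatient buyer reports almost truthfully. Waiting is cheap for small items, and large items are too rare to spoil a regression. The quality of the data therefore does not depend on the quality of the estimates.
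2. **The fees have a closed form.** Their total is a minimum of $T$ linear expressions, and a minimum of the same form bounds the benchmark. The cost of estimation errors, misreports, and delays can be read off this formula.
3. **The fee can buy a lottery.** The buyer's utility is then linear in the fee. Her gain through the account is at most linear in a misreport, while her loss at a random price is quadratic.

We prove DLM's theorem as a statement about what a seller can guarantee, and we do not reanalyze their particular policy. Ours works in the same model, against the same benchmark, and under the same constraints. It needs no knowledge of the horizon or of the buyer's discount factor.

### Related Work

Bank account mechanisms and the three-way mixture giving the factor $\frac13$ are due to Mirrokni et al. [2016, 2020]. Our Lemma 3.1 is the upper bound behind their result, written in closed form and proved without a reduction to bank account mechanisms. Lotteries whose winning probability depends only on earlier bids appear in Papadimitriou et al. [2016] and Ashlagi et al. [2016]. From DLM we take the use of a random price to control misreports and the split of items at scale $\sqrt t$. Deng et al. [2020] later developed a general robustness framework with the full optimum as its benchmark, which we do not use.

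Learning from an impatient strategic buyer goes back to Amin et al. [2013, 2014]. Golrezaei et al. [2019] use random prices, infrequent updates, and, in one of their policies, least squares. Haghtalab et al. [2022] treat delayed reaction as a general principle for learning from non-myopic agents. We apply that principle to the account as well as to the learner.

## 2 Preliminaries

We use DLM's model. A seller (he) offers one item to a buyer (she) at each stage $t=1,\dots,T$. Her value is
$$v_t=a_t\big(\langle\sigma,\zeta_t\rangle+\varepsilon_t\big)\in[0,a_t].$$
The preference vector $\sigma\in\mathbb R^d$ is private. The contexts $\zeta_t$ are i.i.d. with $\|\zeta_t\|\le1$ and $\Sigma=\mathbb E[\zeta_t\zeta_t^\top]\succeq\kappa I$ for some $\kappa>0$. The noise terms $\varepsilon_t\sim M_t$ are independent of each other and of the contexts. The sequences $a_t$ and $M_t$ are fixed in advance, but the seller sees $(a_t,M_t,\zeta_t)$ only at stage $t$.

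Given the contexts, $v_t$ has distribution $F_t(r)=M_t(r/a_t-\langle\sigma,\zeta_t\rangle)$, whose density is at most $c_f/a_t$ for a known constant $c_f\geq 1$. We write $\mu_t$ for the mean of $F_t$ and $\mathsf{Mye}_t=\max_r r(1-F_t(r))$ for its monopoly revenue.

**Assumption 1.** $\sum_{s\le t}a_s\le c_at$ *for all* $t$.

A single item may thus have scale of order $T$. We also make explicit two normalizations on which DLM rely: $\|\sigma\|\le1$ (their estimator searches the unit ball) and $a_t\ge1$ (used in the proof of their Lemma D.7).

**Non-Clairvoyant Dynamic Mechanism.** After learning $v_t$, the buyer bids $b_t\in[0,a_t]$. The mechanism maps the bids so far to an allocation probability $x_t$ and a payment $p_t$, giving her utility $u_t=v_tx_t-p_t$. It is *non-clairvoyant* if it uses no information about later stages.

**Utility-Maximizing Buyer.** The buyer knows the policy and all scales, contexts, and distributions in advance, but not her future values. At each stage $t$ she maximizes $\mathbb E\sum_{s\ge t}\gamma^{s-t}u_s$, where $\gamma\in[0,1)$. Ties are broken arbitrarily.

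**Incentive and Participation Constraints.** A mechanism is *stage-IC* if $b_t=v_t$ always maximizes $u_t$. It is *dynamically incentive compatible* (DIC) if $b_t=v_t$ always maximizes $u_t+U_t$, where $U_t(b_1,\dots,b_t)$ is the expected total utility of truthful play after stage $t$. It is *ex-post IR* if truthful bidding gives $\sum_tu_t\ge0$ for every value sequence in $\prod_t[0,a_t]$.

**No-Regret Policy.** Given the contexts, let $\mathsf{OPT}$ be the optimal revenue of a DIC and ex-post IR mechanism that knows $F_1,\dots,F_T$. This is the benchmark that DLM take from Mirrokni et al. (see Appendix D). Let $\mathsf{Rev}$ be the policy's expected revenue from the utility-maximizing buyer. The *regret* is $\frac13\mathsf{OPT}-\mathsf{Rev}$, averaged over the contexts.

Constants in $O(\cdot)$ depend only on $c_a,c_f,\gamma,\kappa$. All sums over stages stop at $T$.

## 3 Robust Non-clairvoyant Mechanism

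In this section the contexts are fixed, and the seller has an estimate $\hat F_t$ of $F_t$ at stage $t$. Its error is
$$\Delta_t=\sup_r|\hat F_t(r)-F_t(r)|\le1.$$
The estimates may depend on bids, provided those bids are old.

**Assumption 2.** $\hat F_t$ *is determined by* $(a_s,M_s,\zeta_s)_{s\le t}$ *and the bids* $b_s$ *with* $s\le t/2$.

The mechanism uses only a price and a mean computed from $\hat F_t$:
$$\hat r_t\in\arg\max_{r\in[0,a_t]}r\big(1-\hat F_t(r)\big),\qquad \hat\mu_t=\max\Big\{\frac{a_t}{2c_f},\ \int_0^{a_t}\big(1-\hat F_t(r)\big)\,dr\Big\}.$$
The density bound gives $\mu_t=\int_0^{a_t}(1-F_t(r))\,dr\ge\int_0^{a_t/c_f}(1-c_fr/a_t)\,dr=a_t/(2c_f)$. Hence
$$\frac{a_t}{2c_f}\le\hat\mu_t\le a_t,\qquad|\hat\mu_t-\mu_t|\le a_t\Delta_t.\tag{1}$$

### 3.1 The Mechanism

**Mechanism 1.** *The parameters are probabilities $\lambda_t\in(0,1]$ and integer delays $D_t\ge1$, which do not depend on the bids. The bid $b_t$ is credited to an account at the start of stage $t+D_t$. The total credited and the total spent by stage $t$ are*
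$$C_t=\sum_{s:\ s+D_s\le t}b_s,\qquad S_t=\min\{S_{t-1}+\hat\mu_t,\ C_t\},\qquad S_0=0.$$
*Let $\mathsf{fee}_t=S_t-S_{t-1}$. Stage $t$ is the uniform mixture of three mechanisms.*

- ***Give-for-free.*** *Allocate the item and charge nothing.*
- ***Lottery.*** *Whatever the bid, charge $\mathsf{fee}_t$ and allocate with probability $\mathsf{fee}_t/\hat\mu_t$.*
- ***Posted price.*** *Use the price $\hat r_t$ with probability $1-\lambda_t$, and a uniform price from $[0,a_t]$ otherwise. Sell if $b_t$ is at least the price.*

Since $S_{t-1}\le C_{t-1}\le C_t$, we have $0\le\mathsf{fee}_t\le\hat\mu_t$. So the lottery is well defined and $0\le p_t\le a_t$.

The guarantee involves a bound $P$ on the amount awaiting credit and a bound $\delta_t$ on the relative misreport:
$$P=\max_{s\le T}\sum_{t:\ t<s<t+D_t}a_t,\qquad 
\delta_t=\frac{4c_f}{\lambda_t}\sum_{t+D_t\le s<2t}\gamma^{s-t}\Delta_s+\Big(\frac{12}{\lambda_ta_t}\sum_{s\ge2t}\gamma^{s-t}a_s\Big)^{1/2}.\tag{2}$$
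By Assumption 2, $\delta_t$ is determined before $v_t$ is drawn.

**Theorem 3.1.** *Under Assumption 2, Mechanism 1 satisfies*
$$3\,\mathsf{Rev}\ \ge\ \mathsf{OPT}-P-\sum_ta_t\,\mathbb E\big[\lambda_t+3\Delta_t+(1+c_f)\delta_t\big].$$

### 3.2 Analysis

Truthful bidding maximizes the current utility in each of the three components. It also gives $3u_t\ge v_t-\mathsf{fee}_t$, and the fees up to stage $t$ total $S_t\le C_t\le\sum_{s<t}v_s$. This proves the following.

**Proposition 3.1.** *For any estimates, Mechanism 1 is stage-IC and is ex-post IR on every prefix of the stages.*

Because $S_1=C_1=0$, the recursion for $S_t$ unrolls to
$$S_t=\min_{1\le s\le t}\Big\{C_s+\sum_{s<j\le t}\hat\mu_j\Big\}.\tag{3}$$
We use this formula for both revenue and incentives. The three lemmas below are proved in Appendix B.

#### 3.2.1 Mismatch with the Benchmark

With exact estimates, truthful bids, and unit delays, (3) says that the fees total
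$$\Phi=\min_{1\le s\le T}\Big\{\sum_{t<s}v_t+\sum_{t>s}\mu_t\Big\}.$$
Even a clairvoyant seller cannot beat static pricing by more than this.

**Lemma 3.1.** $\mathsf{OPT}\le\sum_t\mathsf{Mye}_t+\mathbb E[\Phi]$.

Comparing (3) with $\Phi$ term by term gives a matching lower bound.

**Lemma 3.2.** *Suppose that $|b_t-v_t|\le a_t\delta_t$ for all $t$, with $\delta_t$ determined before $v_t$ is drawn. Then*
$$3\,\mathsf{Rev}\ge\sum_t\mathsf{Mye}_t+\mathbb E[\Phi]-P-\sum_ta_t\,\mathbb E\big[\lambda_t+3\Delta_t+(1+c_f)\delta_t\big].$$

#### 3.2.2 The Buyer's Misreport

A misreport at stage $t$ costs the buyer immediately, through the random price. It can benefit her through the account from stage $t+D_t$ on, and through the estimates from stage $2t$ on. These two benefits give the two terms of $\delta_t$.

**Lemma 3.3.** *Under Assumption 2, after every history, every optimal bid satisfies $|b_t-v_t|\le a_t\delta_t$, with $\delta_t$ as in (2).*

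In DLM's terminology, the mechanism is $\eta$-DIC with $\eta_t=a_t\delta_t$. Lemmas 3.1–3.3 together prove Theorem 3.1.

## 4 No-Regret Policy in Contextual Auctions

From now on, expectations are also taken over the contexts. The two lemmas of this section are proved in Appendix C.

### 4.1 Learning Policy

At stage $t$ the seller runs least squares on the first half of the bids:
$$\hat\sigma_t\in\arg\min_{\|\theta\|\le1}\sum_{s\le t/2}\Big(\frac{b_s}{a_s}-\mathbb E[\varepsilon_s]-\langle\theta,\zeta_s\rangle\Big)^2,\qquad\hat F_t(r)=M_t\Big(\frac r{a_t}-\langle\hat\sigma_t,\zeta_t\rangle\Big).\tag{4}$$
He takes the minimizer of smallest norm. These estimates satisfy Assumption 2.

**Lemma 4.1.** *For any bidding strategy, any $t\ge2$, and $n=\lfloor t/2\rfloor$,*
$$\mathbb E[\Delta_t]\le\frac{c_f}{\kappa n}\Big(3\sqrt n+\mathbb E\sum_{s\le n}\frac{|b_s-v_s|}{a_s}\Big).$$

Relative misreports totalling $O(\sqrt n)$ therefore do no more harm than the noise.

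### 4.2 Dynamic Mechanism Policy

Call stage $t$ *small* if $a_t\le\sqrt t$ and *large* otherwise. Set
$$\lambda_t=t^{-1/4},\qquad D_t=\begin{cases}\lceil t^{1/4}\rceil&\text{if $t$ is small,}\\1&\text{if $t$ is large.}\end{cases}\tag{5}$$
At any stage, the bids awaiting credit come from at most $T^{1/4}$ small stages, so $P\le T^{3/4}$. Since $1\le a_s\le c_as$ for all $s$, (2) becomes
$$\delta_t=4c_f\,t^{1/4}\sum_{t+D_t\le s<2t}\gamma^{s-t}\Delta_s+O\big(t\gamma^{t/2}\big).\tag{6}$$

**Lemma 4.2.** *With the parameters (5) and any estimates satisfying Assumption 2, every optimal play has $\sum_{t\le n}|b_t-v_t|/a_t=O(\sqrt n)$ for all $n\le T$.*

This bound holds surely and assumes nothing about the accuracy of the estimates, so no induction over phases is needed.

### 4.3 The Final Policy

> *Learning Policy:* at stage $t$, compute $\hat F_t$ by (4).
>
> *Dynamic Mechanism Policy:* run Mechanism 1 with the parameters (5).

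Figure 1: The Delayed-Deposit Policy

**Theorem 4.1.** *The delayed-deposit policy is non-clairvoyant, stage-IC, and ex-post IR, and the buyer's optimal bids satisfy $\mathbb E|b_t-v_t|=O(a_tt^{-1/4})$. Its $T$-stage regret against a $\frac13$-approximation of the optimal clairvoyant dynamic mechanism is $O(T^{3/4})$, and in particular $\tilde O(T^{5/6})$.*

*Proof.* The policy is non-clairvoyant by construction, and Proposition 3.1 gives stage-IC and ex-post IR. Lemmas 4.1 and 4.2 give $\mathbb E[\Delta_t]=O(t^{-1/2})$. Substituting this into (6) gives $\mathbb E[\delta_t]=O(t^{-1/4})$, which bounds the misreports by Lemma 3.3. Finally, by Theorem 3.1 and summation by parts (Lemma A.2), the regret is at most
$$T^{3/4}+O\Big(\sum_ta_tt^{-1/4}\Big)=O(T^{3/4}).\qquad\square$$

# Appendix

## A Helper Lemmas

The only result we import is the classical one on selling a single item.

**Lemma A.1** ([Myerson, 1981]). *Let $(x,p)$ be a truthful one-shot mechanism for values in $[0,a]$. Let $u(v)=vx(v)-p(v)$ and $g(v)=u(v)-u(0)$. Then $g(v)=\int_0^vx(r)\,dr\in[0,v]$, and for every continuous distribution $F$ on $[0,a]$,*
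$$\mathbb E_{v\sim F}[vx(v)-g(v)]\le\max_rr(1-F(r)).$$

**Lemma A.2.** *If $w_1\ge\dots\ge w_n\ge0$, then $\sum_{t\le n}a_tw_t\le c_a\sum_{t\le n}w_t$.*

*Proof.* Put $w_{n+1}=0$, multiply the $t$-th inequality of Assumption 1 by $w_t-w_{t+1}\geq 0$, and add. $\square$

## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

Take a DIC and ex-post IR mechanism and a truthful buyer. Let $W_t(v_1,\dots,v_t)$ be her total utility over all $T$ stages, averaged over $v_{t+1},\dots,v_T$. By ex-post IR, $W_t\ge0$ everywhere. Define
$$g_t=W_t(v_{<t},v_t)-W_t(v_{<t},0),\qquad\bar g_t=\mathbb E_{v_t}[g_t].$$
For fixed $v_{<t}$, DIC says that $(x_t,\,p_t-U_t)$ is a truthful one-shot mechanism. Its utility function is $W_t(v_{<t},\cdot)$ up to a constant. Lemma A.1 therefore gives
$$g_t\le v_t,\qquad\bar g_t\le\mu_t,\qquad\mathbb E[v_tx_t-g_t]\le\mathsf{Mye}_t.$$

Averaging the definition of $g_t$ over $v_t$ shows that $W_t(v_{<t},0)=W_{t-1}-\bar g_t$, and so $W_t=W_{t-1}-\bar g_t+g_t$. Consequently, for every $s$ and every value sequence,
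$$0\le W_s(v_{<s},0)=W_0+\sum_{t<s}g_t-\sum_{t\le s}\bar g_t.$$
Rearranging,
$$\sum_t\bar g_t-W_0\le\sum_{t<s}g_t+\sum_{t>s}\bar g_t\le\sum_{t<s}v_t+\sum_{t>s}\mu_t.$$
The left side does not depend on $s$, so it is at most $\Phi$. Revenue is welfare minus utility, and hence equals
$$\mathbb E\sum_tv_tx_t-W_0=\sum_t\mathbb E[v_tx_t-g_t]+\mathbb E\Big[\sum_t\bar g_t-W_0\Big]\le\sum_t\mathsf{Mye}_t+\mathbb E[\Phi].\qquad\square$$

### B.2 Proof of Lemma 3.2

*Fees.* For every $s$ we have $C_s\ge\sum_{t<s}b_t-P\ge\sum_{t<s}(v_t-a_t\delta_t)-P$. By (1) and (3),
$$S_T\ge\Phi-P-\sum_ta_t(\delta_t+\Delta_t).$$

*Posted prices.* Condition on the history before $v_t$ is drawn, which fixes $\hat r_t$, $\Delta_t$, and $\delta_t$. The price $\hat r_t$ is accepted whenever $v_t\ge\hat r_t+a_t\delta_t$. By the density bound, it earns at least
$$\hat r_t\big(1-F_t(\hat r_t)\big)-c_fa_t\delta_t\ \ge\ \mathsf{Mye}_t-2a_t\Delta_t-c_fa_t\delta_t.$$
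The inequality holds because $\hat r_t$ maximizes $r(1-\hat F_t(r))$, which is within $a_t\Delta_t$ of $r(1-F_t(r))$ on $[0,a_t]$. Replacing $\hat r_t$ by the uniform price with probability $\lambda_t$ loses at most another $\lambda_ta_t$.

Each component has weight $\frac13$, so adding these bounds and taking expectations proves the lemma. $\square$

### B.3 Proof of Lemma 3.3

Fix a history and a value $v_t$. Let $b_t$ be an optimal bid and $m=|b_t-v_t|/a_t$. Consider the following deviation. The buyer bids $v_t$ now, and afterwards submits exactly the bids she would have submitted after $b_t$. We compare the two plays on the same future values.

*Stage $t$.* Only the posted price depends on the current bid. At the price $\hat r_t$, the deviation is no worse. At the uniform price, a bid $b$ yields
$$\frac1{a_t}\int_0^b(v_t-r)\,dr=\frac{v_t^2-(b-v_t)^2}{2a_t}.$$
This price has weight $\lambda_t/3$, so the deviation gains at least $\lambda_ta_tm^2/6$.

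*Stages $t<s<2t$.* The two plays have the same bid $b_s$ and, by Assumption 2, the same estimates up to stage $s$. Only $\mathsf{fee}_s$ can differ, and only if $s\ge t+D_t$.

By (3), raising one bid by $h$ with the estimates fixed raises both $S_{s-1}$ and $S_s$ by amounts in $[0,h]$. The two values of $\mathsf{fee}_s$ therefore differ by at most $a_tm$. Both are determined before $v_s$ is drawn, and the lottery has expected utility $\mathsf{fee}_s\cdot(\mu_s-\hat\mu_s)/\hat\mu_s$. By (1), the deviation loses at most $\frac13\,a_tm\cdot2c_f\Delta_s$ in expectation.

*Stages $s\ge2t$.* Utilities lie in $[-a_s,a_s]$, so the deviation loses at most $2a_s$.

Since $b_t$ is optimal, the gain is at most the discounted loss:
$$\frac{\lambda_ta_tm^2}{6}\le\frac{2c_fa_tm}{3}\sum_{t+D_t\le s<2t}\gamma^{s-t}\Delta_s+2\sum_{s\ge2t}\gamma^{s-t}a_s.$$
Dividing by $\lambda_ta_t/6$ gives $m^2\le Am+B^2$, where $A$ and $B$ are the two terms of $\delta_t$ in (2). Hence $m\le A+B=\delta_t$. $\square$

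*Remark.* If the buyer knows $F_1,\dots,F_T$ but not the future contexts, replace each $\Delta_s$ in $\delta_t$ by its expectation given her information before $v_t$ is drawn. This has the same mean and is still at most $1$, so nothing else changes. If her supremum is not attained, a strategy that is $\epsilon$-optimal after every history obeys the lemma with $\sqrt{6\epsilon/\lambda_t}$ added to $\delta_t$, and this term vanishes as $\epsilon\to0$.

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 4.1

Let $h=\hat\sigma_t-\sigma$, $\xi_s=\varepsilon_s-\mathbb E[\varepsilon_s]$, and $e_s=(b_s-v_s)/a_s$. Then $\|h\|\le2$ and $|\xi_s|\le1$, and the responses in (4) are $\langle\sigma,\zeta_s\rangle+\xi_s+e_s$. Put
$$X=\sum_{s\le n}\xi_s\zeta_s,\qquad Y=\sum_{s\le n}(\zeta_s\zeta_s^\top-\Sigma).$$
The first-order condition at $\hat\sigma_t$, in the direction of the feasible point $\sigma$, gives
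$$\sum_{s\le n}\langle h,\zeta_s\rangle^2\le\sum_{s\le n}(\xi_s+e_s)\langle h,\zeta_s\rangle\le\|h\|\Big(\|X\|+\sum_{s\le n}|e_s|\Big).$$
The left side equals $h^\top(n\Sigma+Y)h$, which is at least $\kappa n\|h\|^2-2\|h\|\,\|Y\|_F$. Therefore
$$\kappa n\|h\|\le\|X\|+2\|Y\|_F+\sum_{s\le n}|e_s|.$$
Neither $X$ nor $Y$ depends on the bids. Each is a sum of $n$ independent centered terms with expected squared norm at most $1$, so $\mathbb E\|X\|\le\sqrt n$ and $\mathbb E\|Y\|_F\le\sqrt n$. Finally, the density bound makes $M_t$ $c_f$-Lipschitz, so $\Delta_t\le c_f\|h\|$. $\square$

### C.2 Proof of Lemma 4.2

At a small stage, Lemma 3.3 and (6), with the trivial bound $\Delta_s\le1$, give
$$\frac{|b_t-v_t|}{a_t}=O\big(t^{1/4}\gamma^{t^{1/4}}+t\gamma^{t/2}\big).$$
These terms have a finite sum over all $t\ge1$. At a large stage, $|b_t-v_t|/a_t\le1<a_t/\sqrt t$, and $\sum_{t\le n}a_t/\sqrt t\le2c_a\sqrt n$ by Lemma A.2. $\square$

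## D The Benchmark Convention

This appendix is not used in the proof. DLM access the benchmark only through the theorem of Mirrokni et al. (their Lemma 3.1), so its incentive constraints are undiscounted, as in Section 2. Their Theorem 4.1 would fail if the benchmark could also exploit the buyer's impatience.

To see this, take $\gamma=0$, $\sigma=0$, $a_{T-1}=KT$, and $a_t=1$ otherwise. Choose a noise distribution with $\mu_t\ge4\,\mathsf{Mye}_t$, such as a smoothed and truncated equal-revenue distribution. Giving each item away and charging its bid one stage later is truthful for this myopic buyer and ex-post IR. It earns at least $4\,\mathsf{Mye}_{T-1}$.

Under DLM's policy the same buyer bids truthfully. At stage $T-1$, its posted prices earn at most $\mathsf{Mye}_{T-1}$. Its fee at that stage and all its other payments total $O(T)$, with a constant independent of $K$. The regret would thus be at least $\frac13\mathsf{Mye}_{T-1}-O(T)$. Since $\mathsf{Mye}_{T-1}$ is proportional to $KT$, this is linear in $T$ for a large constant $K$.
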